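# The complexity of second order optimality conditions in mathematical programming and composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second order necessary conditions with a curvature term are known for minimization over a closed convex set and for convex composite functions. We study the cost of approaching a point which satisfies them approximately, when no modulus of continuity is prescribed for the curvature. Let the modulus of weak convexity, the bound on the initial gap, the first order tolerance and the allowed distance all equal one. Let the second order tolerance $\delta$ be at most a small absolute constant $c$. In $n\ge 3$ variables the deterministic query complexity lies between $(c/\delta)^{(n-2)/2}-1$ and $(25/\delta)^{(n+2)/2}$, and randomized methods need at least $(c/\delta)^{(n-2)/4}-1$ queries. The lower bounds allow proximal steps and derivatives of all orders. They hold for $C^\infty$ functions with Lipschitzian gradient whose second order points are all global minimizers. For analytic functions computable in polynomial time, whose Hessians may have exponentially large Lipschitz constants, the problem is PLS-hard even when $\delta$ is a fixed small constant. Both hardness results carry over to the minimization of a given concave quadratic function on a smooth convex set.

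*Keywords:* Composite functions; Mathematical programming; Oracle complexity; Polynomial local search; Saddle points; Second order conditions

An optimality condition serves to describe solutions, and it also sets a goal for algorithms. For the problems

$$(\mathscr M)\qquad \text{minimize } j(x) \text{ subject to } x\in B,$$

$$(\mathscr C)\qquad \text{minimize } f=g\circ h,$$

where $j$ and $h$ are smooth and $B$ and $g$ are closed and convex, the first role is well understood. After Kawasaki [14] and Cominetti [4] had brought out the curvature term due to the convex data, Penot [20] obtained necessary conditions which, in finite dimensions, become sufficient when their inequality is made strict. He motivated them by the need to understand the points that algorithms produce. Here we ask whether an algorithm can produce a point which satisfies them.

At first order the answer is yes, with a number of proximal steps independent of the dimension. At second order, the positive results require more. Cubic regularization [19] and perturbed gradient descent [12] have a cost which is polynomial in a Lipschitz constant of the Hessian. The bounds of [3] for convex constraints do not count the work of minimizing nonconvex models over the feasible set. Proximal methods avoid, in the limit, strict saddle points lying on an active manifold [6], but the rates of [5] assume a Lipschitz condition on the Hessian of the Moreau envelope. A general convex set or function provides no such constant.

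We show that without it the task is intractable. Merely coming within a constant distance of a point which satisfies the conditions to constant accuracy takes exponentially many queries (Theorem 3.1). For deterministic methods, exhaustive search in a ball is optimal up to the constant in the base and an additive constant in the exponent. When the data are given by a program, the same task is as hard as any problem of polynomial local search (Theorem 4.1).

The closest lower bound known to us is that of Arjevani et al. [1], who adapt the chains of [2] to second order stationarity. Each link of their chain uses a new coordinate, so that for an exact oracle the bound does not exceed the dimension. Guan and So [10] prove hardness results for deterministic second order optimization of functions with Lipschitzian gradients. The exponential bound of [7] concerns gradient descent only. That of Kornowski and Shamir [16] concerns first order points of Lipschitzian functions, without weak convexity. The hardness theorems for first and second order points in [8,11,15] use exponentially small tolerances. In our instances the first order problem is trivial. The main device is to use the same coordinates again at many scales, by means of periodic functions.

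Section 1 states the problem and gives the upper bound. Section 2 contains our tools. The two main results are proved in Sections 3 and 4, and are applied to $(\mathscr C)$ and $(\mathscr M)$ in Section 5.

## 1. Approximate second order points

We write $|\cdot|$ for the Euclidean norm.

**1.1 Definition.** Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be finite at $x$. We call $x$ an *$(\varepsilon,\delta)$-point* of $f$ if, for some $p$ with $|p|\le\varepsilon$,

$$f(x+u)\ge f(x)+\langle p,u\rangle-\tfrac12\delta|u|^2+o(|u|^2).$$

By compactness of the unit sphere, this means that the lower second order epi-derivative satisfies $f''(x,p,v)\ge-\delta|v|^2$ for all $v$. Let $f=j+i_B$, where $i_B$ is the indicator function of $B$. Then the definition says that the second order Fermat rule of [20, Theorem 1.2] holds at $x$ for the perturbed objective $j-\langle p,\cdot\rangle+\frac12\delta|\cdot-x|^2$. If $f$ is of class $C^2$, it says that $|\nabla f(x)|\le\varepsilon$ and $\nabla^2f(x)\ge-\delta I$.

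Let $\mathscr W_n$ be the class of lower semicontinuous $f$ such that $f+\frac12|\cdot|^2$ is convex, $f(0)$ is finite and $f(0)-\inf f\le1$. After translation and scaling, it contains the objectives $j+i_B$ and $g\circ h$ when they are bounded below and $j'$, $h'$, $g$ are Lipschitzian. A point where $f\in\mathscr W_n$ has a subgradient of norm at most $\varepsilon$ is an $(\varepsilon,1)$-point. Thus second order information begins with $\delta<1$.

**1.2 Proposition.** *Let $\varepsilon,r>0$, $0<\delta\le1$ and $\rho=\min(r,\varepsilon/\delta)$. For $f\in\mathscr W_n$, a point within distance $r$ of an $(\varepsilon,\delta)$-point can be found deterministically from $f(0)$ and at most*

$$\Big(1+\frac4{\delta\rho^2}\Big)\Big(\frac{25}\delta\Big)^{n/2}$$

*proximal points and their values. For $\varepsilon=r=1$ the total is at most $(25/\delta)^{(n+2)/2}$.*

**Proof.** Start at $x=0$. Cover the closed ball of center $x$ and radius $\rho$ by at most $(1+4/\sqrt\delta)^n\le(25/\delta)^{n/2}$ balls of radius $\frac12\rho\sqrt\delta$. For each center $a$, compute the minimizer $x_a$ of $f+|\cdot-a|^2$. If some $f(x_a)$ is at most $f(x)-\frac14\delta\rho^2$, move to $x_a$ and repeat. There are at most $4/(\delta\rho^2)$ moves.

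When no move is possible, each $\xi$ in the ball satisfies, for a suitable $a$,

$$f(\xi)\ge f(x_a)-\tfrac14\delta\rho^2>f(x)-\tfrac12\delta\rho^2 .$$

Hence $f+\frac12\delta|\cdot-x|^2$ attains its minimum over the ball at an interior point $x^*$. This is an $(\varepsilon,\delta)$-point, with $p=\delta(x-x^*)$. □

For the lower bounds a much smaller class suffices. Put $f_0(x)=x_n^2/3$, and let $\mathscr H_n\subset\mathscr W_n$ be the set of $C^\infty$ functions with

$$-I<\nabla^2f\le I,\qquad \|f-f_0\|_\infty\le\tfrac1{64}.$$

We allow an algorithm to ask rather general questions.

**1.3 Definition.** A *query* is a map $q:\mathscr H_n\to\mathbb R^n$ such that

(Q1) $q(\tilde f)=q(f)$ whenever $\tilde f$ coincides with $f$ near $q(f)$;

(Q2) $|q(f)-q(f_0)|^2\le4\|f-f_0\|_\infty$.

The *answer* consists of $q(f)$ and the germ of $f$ at that point. A deterministic algorithm chooses each query, and finally its output, from the previous answers. A randomized algorithm is a random choice of a deterministic one.

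**1.4 Lemma.** *The following maps are queries:*

(a) *a constant map;*

(b) *the minimizer of $\lambda f+\frac12|\cdot-a|^2$, for given $a$ and $\lambda\in[0,1]$;*

(c) *the $x$-component of the projection of a given point onto*

$$B_f=\{(x,s):\ \Lambda s\ge f(x)+\tfrac12|x|^2\},\qquad \Lambda\ge1 .$$

**Proof.** Case (a) is clear. In (b) and (c) the point is the unique solution of a convex problem and is characterized by first order conditions. This gives (Q1). Put $D=\|f-f_0\|_\infty$, $x=q(f)$ and $x^0=q(f_0)$.

In (b), the function $\lambda f_0+\frac12|\cdot-a|^2$ is strongly convex with modulus one, and its value at $x$ exceeds its minimum by at most $2D$. This gives (Q2).

In (c), let $Q$ be the given point, $P$ and $P^0$ its projections onto $B_f$ and $B_{f_0}$, and $G=(f+\frac12|\cdot|^2)/\Lambda$. Then $Q-P=\mu(\nabla G(x),-1)$ with $\mu\ge0$, and $\mu=0$ unless $P$ is a boundary point. Define $G_0$ and $\mu_0$ in the same way from $f_0$. The convexity of $G$ and the strong convexity of $G_0$ give

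$$\langle Q-P,P^0-P\rangle\le\frac{\mu D}\Lambda,\qquad \langle Q-P^0,P-P^0\rangle\le\frac{\mu_0}\Lambda\big(D-\tfrac12|x-x^0|^2\big).$$

The left sides add up to $|x-x^0|^2+(\mu-\mu_0)^2$. Since $(\mu-\mu_0)D/\Lambda\le(\mu-\mu_0)^2+D^2/4$, we get

$$\Big(1+\frac{\mu_0}{2\Lambda}\Big)|x-x^0|^2\le\frac{2\mu_0D}\Lambda+\frac{D^2}4\le4D\Big(1+\frac{\mu_0}{2\Lambda}\Big).\qquad\square$$

Membership and separation for $B_f$ are covered by (a). Linear minimization over $B_f$ is covered by (b) with $\lambda=1$.

## 2. Smooth minima and two periodic profiles

A second order point of a minimum of smooth functions is a second order point of every active one. Such a minimum is easy to design, but it is not weakly convex. We turn it into an element of $\mathscr H_n$ by a regularized minimum followed by a sup-convolution in the manner of Lasry and Lions [17]. Averaging Hessians could destroy negative curvature. One extra variable prevents this, by keeping the gradients of the pieces apart.

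Let $d=n-1$, and let $x'$ denote the first $d$ coordinates of $x$. Fix $0<\delta\le\frac1{16}$ and $0<\gamma\le\frac1{400}$. Let $w_1,\dots,w_M\in C^\infty(\mathbb R^d)$ satisfy

$$\nabla^2w_i\le\tfrac12I,\qquad -\tfrac1{100}\le w:=\min_iw_i\le0. \tag{1}$$

Let $0<\sigma\le\gamma/M$, let $a_1,\dots,a_M\in[0,\gamma]$ have mutual distances at least $\sigma$, and put $\tau=\delta\sigma^2/200$. For $\zeta=(z,y)\in\mathbb R^d\times\mathbb R$ set

$$W_i(\zeta)=w_i(z)+\tfrac15y^2+a_i\sin(y/4).$$

Let $\varphi(s)=e^{-s}\chi(s)$. In the *analytic case* $\chi=1$. In the *truncated case* $\chi$ is a $C^\infty$ convex nonincreasing function with $\chi(0)=1$ which vanishes exactly on $[1,\infty)$. In both cases $\varphi''\ge-\varphi'\ge0$. Define $W$ and $f$ by

$$\sum_i\varphi\Big(\frac{W_i-W}\tau\Big)=1,\qquad f(x)=\max_\zeta\big\{W(\zeta)-\tfrac12|\zeta-x|^2\big\}. \tag{2}$$

**2.1 Lemma.** *Let $E=\|w\|_\infty+2\gamma$.*

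(a) *The maximum in (2) is attained at a single point $\zeta=(z,y)$, and $\nabla f(x)=\nabla W(\zeta)=\zeta-x$. Moreover $f\in\mathscr H_n$, $\|f-f_0\|_\infty\le E$ and $|z-x'|^2\le4E$.*

(b) *If $x$ is a $(1,\delta)$-point of $f$, then for some $i$*

$$w_i(z)\le w(z)+\gamma,\qquad\nabla^2w_i(z)\ge-3\delta I,\qquad|\nabla W_i(\zeta)-\nabla f(x)|^2\le2\tau .$$

(c) *In the truncated case, suppose a subfamily satisfies (1) and contains every $w_i$ with $w_i(z)\le w(z)+2\gamma$. Then the function built from it, with the same $a_i$ and $\tau$, coincides with $f$ near $x$.*

**Proof.** (a) The sum in (2) has a positive derivative with respect to $W$ wherever it is positive. Hence $W$ is well defined and smooth. Since $\tau\log M\le\gamma$,

$$\min_iW_i-\gamma\le W\le\min_iW_i. \tag{3}$$

Let $\pi_i\ge0$ be proportional to $-\varphi'((W_i-W)/\tau)$, with $\sum\pi_i=1$. Differentiating (2) twice and using $\varphi''\ge-\varphi'$, we find

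$$\nabla W=\sum_i\pi_i\nabla W_i,\qquad\nabla^2W\le\sum_i\pi_i\nabla^2W_i-\frac1\tau V, \tag{4}$$

where $V=\sum_i\pi_i(\nabla W_i-\nabla W)(\nabla W_i-\nabla W)^T$. In particular $\nabla^2W\le\frac12I$. So the maximized function is strongly concave, and $\zeta\mapsto x=\zeta-\nabla W(\zeta)$ is a diffeomorphism. This gives the formula for $\nabla f$, and

$$\nabla^2f(x)=(I-\nabla^2W(\zeta))^{-1}-I. \tag{5}$$

The eigenvalues of this matrix lie in $(-1,1]$.

By (3), $|W-y^2/5|\le E<\frac1{64}$. The operation (2) transforms $y^2/5$ into $f_0$, so $\|f-f_0\|_\infty\le E$. Comparing $\zeta$ with $(x',y)$ in the maximum gives $\frac12|z-x'|^2\le2E$.

(b) By (5), $\nabla^2W(\zeta)\ge-2\delta I$, so (4) gives $V\le\tau I$. From $|\partial_yW(\zeta)|\le1$ we get $|y|\le3$, hence $\cos(y/4)\ge\frac12$. The last diagonal entry of $V$ now shows that the variance of the $a_i$ under $\pi$ is at most $64\tau$.

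Let $\pi_i$ be the largest weight. The variance equals $\frac12\sum_{k,l}\pi_k\pi_l(a_k-a_l)^2$, which is at least $\frac12\sigma^2(1-\pi_i)$. Therefore $1-\pi_i\le\delta$.

Thus $\pi_i$ exceeds every other weight. As $-\varphi'$ is nonincreasing, $W_i(\zeta)$ is the least of the $W_k(\zeta)$, and the first inequality follows. By (4),

$$-2\delta I\le\pi_i\nabla^2w_i(z)+\tfrac12\delta I,$$

which gives the second. The third follows from $V\le\tau I$ and $\pi_i\ge\frac12$.

(c) Each omitted index satisfies $W_i-W>\gamma\ge\tau$ near $\zeta$, so its term in (2) vanishes there. The two functions $W$ agree near $\zeta$. Since the maximizer is characterized by $\zeta-\nabla W(\zeta)=x$, the two functions $f$ agree near $x$. □

Our pieces will be sums of two kinds of functions of one variable. The first is steep and holds a coordinate at a given place. The second is shallow and has negative curvature except near that place. Let $\|t\|$ be the distance from $t$ to $\mathbb Z$.

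**2.2 Lemma.** *For $0<\delta\le\frac1{16}$ let $N=\lfloor1/(16\delta)\rfloor$ and*

$$\alpha(t)=\frac{\sin^2\pi t}{4\pi^2},\qquad\beta(t)=-\frac{4\delta}{\pi^2}\sum_{k=1}^{N-1}\Big(1-\frac kN\Big)\frac{\cos2\pi kt}{k^2}.$$

*Then $\alpha''\le\frac12$, $\beta''\le\frac12$, $\alpha(t)\ge\|t\|^2/10$, $|\beta|\le\delta$, and*

$$\beta''(t)\ge-3\delta\ \Longrightarrow\ \alpha(t)\le2\delta. \tag{6}$$

**Proof.** We have $\alpha''(t)=\frac12\cos2\pi t$, $|\sin\pi t|\ge2\|t\|$ and $|\beta|\le\frac23\delta$. Also $\beta''=8\delta(\Phi-1)$, where $\Phi(t)=\sin^2(\pi Nt)/(N\sin^2\pi t)\le N$ is the Fejér kernel. If $\beta''(t)\ge-3\delta$, then $\Phi(t)\ge\frac58$. Since $N\ge1/(32\delta)$, this gives $\sin^2\pi t\le8/(5N)\le52\delta$. □

## 3. The number of queries

We say that an algorithm *succeeds* on $f$ if its output is within distance $1$ of a $(1,\delta)$-point of $f$.

**3.1 Theorem.** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$ and $0<\delta\le c$, and consider algorithms making at most $T$ queries.*

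(a) *If a deterministic algorithm succeeds on every $f\in\mathscr H_n$, then $T+1\ge(c/\delta)^{(n-2)/2}$.*

(b) *If a randomized algorithm succeeds with probability at least $\frac12$ on every $f\in\mathscr H_n$, then $T+1\ge(c/\delta)^{(n-2)/4}$.*

*Both bounds remain true if success is required only for those $f$ which satisfy*

$$f(x)-\inf f\le16|\nabla f(x)|^2\quad\text{at every }(1,\delta)\text{-point }x. \tag{7}$$

Under (7), each critical point is either a global minimizer or has a Hessian eigenvalue below $-\delta$. So a Lipschitzian gradient and a uniform strict saddle property do not make minimization tractable.

Let us describe the instances. Put $J=(T+1)d$ and

$$\ell_k^2=\frac{2^{(k-J)/d}}{1600\,\delta d}\quad(1\le k\le J),\qquad\ell_{J+1}=\ell_J,$$

$$D_k=5\delta\sum_{i\le k}\ell_i^2,\qquad E_k=16\delta d\,\ell_k^2,\qquad\gamma=\tfrac12\delta\ell_1^2 .$$

Let $K=2\cdot10^4$ and $G=\lceil(K\delta)^{-1/2}\rceil$. Let $u_1,\dots,u_J$ be independent and uniform in $\{0,1/G,\dots,(G-1)/G\}$. Let $[k]\in\{1,\dots,d\}$ be congruent to $k$ modulo $d$, and put $t_k(z)=z_{[k]}/\ell_k-u_k$. Omitting terms with $i<1$, define

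$$w_k=\sum_{k-d<i<k}\ell_i^2\alpha(t_i)+\ell_k^2\beta(t_k)-D_k\qquad(1\le k\le J),$$

$$w_{J+1}=\sum_{J-d<i\le J}\ell_i^2\alpha(t_i)-D_{J+1}.$$

In each piece the terms involve different coordinates, so $\nabla^2w_k\le\frac12I$. Since $1-2^{-1/d}\ge1/(2d)$ and $d\ge2$,

$$D_k+\delta\ell_k^2+2\gamma\le E_k\le E_{J+1}=\tfrac1{100},\qquad w_1\le-8\gamma. \tag{8}$$

Thus (1) holds for each family $w_1,\dots,w_k$. Take $\sigma=\gamma/(J+1)$, $a_k=(J+1-k)\sigma$ and the truncated $\varphi$. Let $f^{(k)}$ be built from $w_1,\dots,w_k$, and let $f=f^{(J+1)}$. For $k\le J$ the function $f^{(k)}$ depends only on $u_1,\dots,u_k$.

**3.2 Lemma.** *If $x$ is a $(1,\delta)$-point of $f$ and $\zeta=(z,y)$ is the associated maximizer, then $w_{J+1}(z)\le0$. Moreover (7) holds.*

**Proof.** Let $k$ be the index given by Lemma 2.1(b). If $k\le J$, then $\alpha(t_k(z))\le2\delta$ by (6). Hence

$$w_{k+1}(z)-w_k(z)\le3\delta\ell_k^2-4\delta\ell_{k+1}^2\le-2\gamma,$$

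which contradicts $w_k(z)\le w(z)+\gamma$. So $k=J+1$, and $w_{J+1}(z)\le w_1(z)+\gamma<0$.

Put $m=-D_{J+1}$ and $b=\delta\ell_J^2$. Then $b\ge2\gamma\ge16\tau$, and $W_k\ge m+3b$ for $k\le J$. On the open set where $W_{J+1}<m+2b$ we therefore have $W=W_{J+1}$. Elsewhere $W\ge m$ by (3). Thus $f\ge W\ge m$ everywhere.

At $z$, the inequality $\nabla^2w_{J+1}\ge-3\delta I$ gives $\cos^2\pi t_i\ge\frac14$ for $J-d<i\le J$. Since $\alpha'(t)^2=\alpha(t)\cos^2\pi t$ and $a_{J+1}=0$,

$$f(x)-\inf f\le W_{J+1}(\zeta)-m\le4|\nabla W_{J+1}(\zeta)|^2 .$$

If $W_{J+1}(\zeta)<m+2b$, the last gradient equals $\nabla f(x)$. Otherwise its squared norm is at least $b/2\ge8\tau$, and Lemma 2.1(b) gives $|\nabla W_{J+1}(\zeta)|\le2|\nabla f(x)|$. In both cases (7) follows. □

For $d<k\le J+1$, say that $\bar z\in\mathbb R^d$ *hits level $k$* if

$$\sum_{k-d<i<k}\|t_i(\bar z)\|^2\le K\delta d .$$

Call $q(f_0)'$ the *nominal point* of a query $q$. It does not depend on the instance.

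**3.3 Lemma.** (a) *A fixed point hits level $k$ with probability at most $\theta:=e^d(9K\delta)^{(d-1)/2}$.*

(b) *Let $d\le l\le J$. If the nominal point of $q$ hits no level above $l$, then $q$ has the same answer for $f$ and for $f^{(l)}$.*

(c) *If $\hat x$ is within distance $1$ of a $(1,\delta)$-point of $f$, then $\hat x'$ hits level $J+1$.*

**Proof.** (a) Put $s=1/(K\delta)$. Comparing a sum with an integral, we see that the expectation of $\exp(-s\|t_i(\bar z)\|^2)$ is at most $1/G+\sqrt{\pi/s}\le3/\sqrt s$. Apply Markov's inequality to the product of these $d-1$ independent variables.

For the other two assertions we use the following fact:

$$w_k(z)\le0\ \text{ and }\ |\bar z-z|\le20\sqrt{E_k}\quad\Longrightarrow\quad\bar z\text{ hits level }k. \tag{9}$$

Indeed, with sums over $k-d<i<k$, Lemma 2.2 and (8) give $\sum\ell_i^2\|t_i(z)\|^2\le10E_k$. By the triangle inequality $\sum\ell_i^2\|t_i(\bar z)\|^2\le24^2E_k$. Now (9) follows from $\ell_i^2\ge\frac12\ell_k^2$ and $2\cdot24^2\cdot16\le K$.

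(b) Let $x=q(f)$, let $(z,y)$ be the associated maximizer, and let $k$ be the largest index with $w_k(z)\le0$. Since $w\le-8\gamma$, Lemma 2.1(c) shows that $f=f^{(i)}$ near $x$ for every $i\ge k$. So it suffices to prove that $k\le l$.

By (Q1), $x=q(f^{(k)})$, and the associated maximizer for $f^{(k)}$ is again $(z,y)$. Apply (Q2) and Lemma 2.1(a) to $f^{(k)}$, for which $E\le E_k$. We obtain

$$|q(f_0)'-z|\le|q(f_0)-x|+|x'-z|\le4\sqrt{E_k}.$$

If $k>l$, this and (9) contradict the assumption.

(c) Let $x$ be the $(1,\delta)$-point and $\zeta=(z,y)$ its maximizer. As $|\zeta-x|=|\nabla f(x)|\le1$, we have $|\hat x'-z|\le2=20\sqrt{E_{J+1}}$. Apply Lemma 3.2 and (9). □

**Proof of Theorem 3.1.** Since $4de^d\le(8e^2)^{d-1}$ for $d\ge2$, there is an absolute $c\le\frac1{16}$ such that

$$4d\theta\le(\delta/c)^{(n-2)/2}. \tag{10}$$

Fix a deterministic algorithm. We may assume that it makes exactly $T$ queries. Consider the fictitious run in which query number $s$ is answered from $f^{(sd)}$. Let $\bar z_s$ be the nominal point of that query, and let $\bar z_{T+1}=\hat x'$, where $\hat x$ is the output. Group the shifts into blocks $U_b=(u_i)_{(b-1)d<i\le bd}$, $1\le b\le T+1$. Then $\bar z_s$ depends only on $U_1,\dots,U_{s-1}$.

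Call a pair $(s,k)$ with $sd<k\le J+1$ *lucky* if $\bar z_s$ hits level $k$. Suppose there is no lucky pair. By Lemma 3.3(b) and induction, the true run on $f$ is the fictitious one. By Lemma 3.3(c), the algorithm fails.

Let $X_b$ count the lucky pairs with $(b-1)d<k-1\le bd$. Such pairs have $s\le b$, so $X_b$ depends only on $U_1,\dots,U_b$. If $s<b$, then $\bar z_s$ is determined by $U_1,\dots,U_{b-2}$, while level $k$ involves only $U_{b-1}$ and $U_b$. If $s=b$, then $k=bd+1$, and level $k$ involves only $U_b$. In both cases Lemma 3.3(a) applies after conditioning. Hence

$$\mathbb E[X_b\mid U_1,\dots,U_{b-2}]\le\kappa:=d(T+1)\theta. \tag{11}$$

It follows that the algorithm succeeds on the random instance with probability at most $(T+1)\kappa$. By averaging, the same bound holds for a randomized algorithm. Under the assumption of (b) we get $2d\theta(T+1)^2\ge1$, and (10) gives (b).

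To prove (a), suppose that $\kappa<\frac14$, and put $X_{T+2}=0$. We fix the blocks one after another so that

$$X_b=0,\qquad\mathbb E[X_{b+1}\mid U_1,\dots,U_b]\le\tfrac12 .$$

Before $U_b$ is chosen, the conditional expectation of $X_b$ is at most $\frac12$, by the previous step or, for $b=1$, by (11). So the first requirement fails with probability at most $\frac12$. By (11) and Markov's inequality, the second fails with probability at most $2\kappa<\frac12$. A suitable $U_b$ therefore exists. We obtain an instance without lucky pairs, on which the algorithm fails. Hence $\kappa\ge\frac14$, and (10) gives (a).

All the instances satisfy (7), by Lemma 3.2. □

**Remark.** By Proposition 1.2, the leading exponent $n/2$ in (a) is exact. We do not know the exact exponent for randomized algorithms.

## 4. Hardness at constant accuracy

The preceding instances contain exponentially many scales, and their description is hidden from the algorithm. We now show that the difficulty remains with polynomially many scales and a known description.

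An instance of *local search* consists of Boolean circuits computing maps

$$S:\{0,1\}^\nu\to\{0,1\}^\nu,\qquad P:\{0,1\}^\nu\to\{0,\dots,2^b-1\}.$$

A *solution* is a word $v$ with $P(S(v))\le P(v)$. This problem is complete for the class PLS of [13].

**4.1 Theorem.** *There is an absolute constant $\delta>0$ such that to each instance of local search, of size $L$, one can associate a real analytic $f\in\mathscr H_n$, with $n\le L^{O(1)}$, having the following properties.*

(a) *From any rational point within distance $1$ of a $(1,\delta)$-point of $f$, a solution can be computed in polynomial time.*

(b) *The Hessian of $f$ is Lipschitzian with constant $2^{L^{O(1)}}$. Given the instance, a rational $x$ and an integer $r$, one can compute $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$ within $2^{-r}$, in time polynomial in $L$, $r$ and the length of $x$.*

*Thus finding such a point is PLS-hard.*

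In particular, unless all problems in PLS can be solved in polynomial time, no method runs in time polynomial in the size of the data and in the logarithm of the Lipschitz constant of the Hessian, even when all tolerances are fixed.

The proof keeps one candidate word at each scale. Each scale is responsible for one binary digit of $P$, and improvements are passed from fine scales to coarse ones. This is akin to the treatment of approximate equilibria of congestion games by Skopalik and Vöcking [22]. The use of a code to obtain constant accuracy follows Rubinstein [21].

We need the following standard fact (see [23]). There is a rational $\eta\in(0,1)$ such that for every $\nu$ one has a code $e:\{0,1\}^\nu\to\{0,1\}^m$, with $m=O(\nu)$, which can be encoded, and decoded from any $\eta m$ errors, in polynomial time. We take $\delta=10^{-6}\eta$.

**Proof of Theorem 4.1.** At each solution $v$, redefine $P(v)=2^b$ and $S(v)=v$. Then $P(S(v))\ge P(v)$ always, with strict inequality unless $v$ is a solution. For $0\le k\le b+1$ put $P_k(v)=\lfloor2^{k-b}P(v)\rfloor$. Then $P_{k-1}=\lfloor P_k/2\rfloor$, and $P_0$ equals $1$ at solutions and $0$ elsewhere.

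*The pieces.* Let $z=(z^0,\dots,z^{b+1})$, where each *register* $z^k$ lies in $\mathbb R^m$. Thus $n=(b+2)m+1$. Put

$$\omega_k=\frac{16^{-k}}{3600\,\delta},\qquad\ell_k=\sqrt{\omega_k/m},\qquad\gamma=\tfrac12\delta\omega_{b+1}.$$

For a word $v$, let $A_k(v)$ and $F_k(v)$ be the means of $\alpha$ and of $\beta$ over the $m$ numbers

$$z^k_l/\ell_k-\tfrac12e(v)_l,\qquad1\le l\le m. \tag{12}$$

A *configuration* gives each register a label $v_k\in\{0,1\}^\nu$ and declares it *locked* or *free*. A locked register may have any label. The label of a free register $k$ must be one of the following:

- the zero word;
- $S(v_{k-1})$, if register $k-1$ exists and is locked;
- $v_{k+1}$, if register $k+1$ exists and is locked.

Let $R_0=P_0(v_0)$. For $k\ge1$ let $R_k$ be the point of $\{-1,0,1,2\}$ nearest to $P_k(v_k)-2P_{k-1}(v_{k-1})$. To a configuration $i$ we attach the function

$$w_i=\sum_{k\text{ locked}}\omega_k\big(A_k(v_k)-5\delta\big)+\sum_{k\text{ free}}\omega_k\big(F_k(v_k)-\delta\big)-8\delta\sum_k\omega_k(R_k+1).$$

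Apart from the nonnegative term $\omega_kA_k(v_k)$, the contribution of register $k$ lies in $[-29\delta\omega_k,0]$. The configuration in which all registers are free with label zero has $w_i\le0$. Hence (1) holds.

Read the list of labels and modes of $i$ as a binary integer smaller than $M_0=2^{(b+2)(\nu+1)}$. Let $\sigma=\gamma/M_0$, and let $a_i$ be $\sigma$ times that integer. Define $f$ by (2), in the analytic case. It is analytic by the inverse function theorem.

*Decoding.* If register $k$ is locked in $i$, then

$$w_i(z)-w(z)\ge\omega_k\big(A_k(v_k)-500\delta\big). \tag{13}$$

To see this, make all registers from $k$ on free with label zero. If register $k-1$ is free, give it the label zero too. The result is a configuration, because no label is drawn from a free register. The term $\omega_kA_k(v_k)$ has disappeared, and the other terms have increased by at most $29\delta\sum_{l\ge k-1}\omega_l\le500\delta\omega_k$.

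To *decode* register $k$, round each $2z^k_l/\ell_k$ to a nearest integer, reduce modulo $2$, and apply the decoder. A bit which differs from $e(v)_l$ corresponds to a number (12) at distance at least $\frac14$ from $\mathbb Z$. So decoding returns $v$ whenever the root mean square of these distances is at most $\frac14\sqrt\eta=250\sqrt\delta$.

If $w_i(z)\le w(z)+2\gamma$, then (13) gives $A_k(v_k)\le501\delta$ for each locked register. By Lemma 2.2 the root mean square for $v_k$ is then at most $71\sqrt\delta$.

*Proof of* (a). Let $x$ be a $(1,\delta)$-point, and let $z$ and $i$ be as in Lemma 2.1(b). No other configuration has a value at $z$ smaller than $w_i(z)-\gamma$.

If register $k$ were free, (6) would give $A_k(v_k)\le2\delta$. Locking it would produce a configuration and lower the value by at least $\delta\omega_k>\gamma$. So all registers are locked.

Now free one register $k$ and give it the label $S(v_{k-1})$ or $v_{k+1}$. Among the $R_l$, only $R_k$ and $R_{k+1}$ can change. If $R_k$ increased, the value would change by at most

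$$5\delta\omega_k-8\delta\omega_k+24\delta\,\frac{\omega_k}{16}<-\gamma .$$

Hence no such relabelling increases $R_k$.

For $k\ge1$ the label $S(v_{k-1})$ would give a nonnegative value of $R_k$. Therefore all $R_k$ are nonnegative. We show by induction that $R_k\le1$, which is true for $k=0$. Suppose $R_{k-1}\in\{0,1\}$ and $R_k=2$. Then $P_{k-1}(v_k)>P_{k-1}(v_{k-1})$, so giving register $k-1$ the label $v_k$ increases $R_{k-1}$. This is impossible.

Thus all $R_k$ lie in $\{0,1\}$, that is, $P_{k-1}(v_k)=P_{k-1}(v_{k-1})$ for $k\ge1$. In particular all labels have the same value of $P_0$. If $v_b$ were not a solution, the label $S(v_b)$ would raise $R_{b+1}$ to $2$. So $v_b$ is a solution, and therefore so is $v_0$.

Finally let $|\hat x-x|\le1$. Then $|\hat x'-z|\le2$. Passing from $z$ to $\hat x'$ changes the root mean square for register $0$ by at most $2/\sqrt{\omega_0}=120\sqrt\delta$. Since $71+120<250$, decoding register $0$ of $\hat x$ returns $v_0$. The rounding can be done exactly, as $\ell_0^2$ is rational.

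*Proof of* (b). Here

$$W=-\tau\log\sum_ie^{-W_i/\tau}.$$

The number $1/\tau$ and the derivatives of orders one to three of the functions $W_i-y^2/5$ are bounded by $2^{L^{O(1)}}$. Hence so are the third derivatives of $W$. By (5) and $I-\nabla^2W\ge\frac12I$, the same is true for $f$. Finite differences then reduce the computation of $\nabla f$ and $\nabla^2f$ to that of $f$.

The value $f(x)$ is the maximum of a concave function over the ball $|\zeta-x|\le|x|+1$, because $|\nabla f(x)|\le|x|+1$ for $f\in\mathscr H_n$. The ellipsoid method approximates such a maximum in polynomial time from approximate function values [9, Section 4.3]. It remains to evaluate $W$ within $2^{-r}$ at a rational point.

If $r\ge M_0$, we sum over all configurations. Otherwise we decode each register, and keep only the configurations whose locked labels are the decoded words. Every omitted configuration has $w_i>w+2\gamma$, hence $W_i>\min_lW_l+\gamma$. The omission changes $W$ by at most $\tau M_0e^{-\gamma/\tau}\le2^{-M_0}\le2^{-r-1}$.

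Each register now has at most four possible states. The rules defining a configuration involve three consecutive registers. The function $W_i$, including its term in $a_i$, is a sum of terms each involving at most two consecutive registers. So the remaining sum is computed by dynamic programming in $O(b+1)$ operations. We store the logarithms of the partial sums. The only operations are then addition and $(s,t)\mapsto\log(e^s+e^t)$, applied to numbers of size at most $2^{L^{O(1)}}$ once the common term $y^2/5$ is removed. Both are Lipschitzian and can be carried out to the required precision in polynomial time. □

## 5. Application to composite minimization and mathematical programming

Every $f\in\mathscr H_n$ can be written as $g\circ h$ with

$$h(x)=(x,-\tfrac12|x|^2),\qquad g(x,s)=f(x)+\tfrac12|x|^2+s .$$

Here $h$ is a fixed quadratic map, and $g$ is convex and smooth with a Lipschitzian gradient. Since $g$ is finite, the qualification condition of [20, Section 4] holds. The proximal points of $g$ are given by the queries of Lemma 1.4(b). So Theorems 3.1 and 4.1 apply to $(\mathscr C)$ as they stand.

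For $(\mathscr M)$ we pass to an epigraph, as in [20, Theorem 3.1]. This needs some care, because the perturbation in Definition 1.1 also acts on the new variable.

**5.1 Corollary.** *Let $0<\delta\le\frac1{16}$ and $\Lambda=5/\delta$. For $f\in\mathscr H_n$ consider $(\mathscr M)$ with*

$$j(x,s)=\Lambda s-\tfrac12\big(1-\tfrac14\delta\big)|x|^2,\qquad B=B_f .$$

*If $(x,s)$ is a $(\frac15,\frac14\delta)$-point of $j+i_B$, then $x$ is a $(1,\delta)$-point of $f$. Consequently Theorems 3.1 and 4.1, with their values of $n$ and $\delta$, apply to the task of coming within distance $1$ of such a point. In Theorem 3.1 the algorithm may use projection, separation and linear minimization on $B$.*

**Proof.** Let $(p,p_0)$ be the vector of Definition 1.1. As $p_0\ne\Lambda$, the point lies on the boundary of $B$. Put

$$\lambda=1-p_0/\Lambda,\qquad\kappa=\tfrac14\delta-p_0/\Lambda .$$

Then $|\lambda-1|\le\frac1{400}$ and $\frac15\delta\le\kappa\le\frac3{10}\delta$. Restricting the inequality of Definition 1.1 to the boundary, we obtain

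$$\lambda\nabla f(x)+\kappa x=p,\qquad\lambda\nabla^2f(x)+\kappa I\ge-\frac\delta4\Big(1+\frac{|\nabla f(x)+x|^2}{\Lambda^2}\Big)I .$$

The function $f-f_0$ has Hessian at most $I$ and oscillation at most $\frac1{32}$, so its gradient has norm at most $\frac14$. Hence $|\lambda\nabla f_0(x)+\kappa x|\le\frac12$. Since $\langle\nabla f_0(x),x\rangle\ge0$, both $\lambda|\nabla f_0(x)|$ and $\kappa|x|$ are at most $\frac12$.

It follows that $|\nabla f(x)|\le1$ and $|\nabla f(x)+x|\le1+5/(2\delta)\le\Lambda$. Therefore

$$\nabla^2f(x)\ge-\lambda^{-1}\big(\tfrac12\delta+\kappa\big)I\ge-\delta I .$$

The last assertion follows from Lemma 1.4. □

**Remark.** The objective in Corollary 5.1 is known and quadratic, so the difficulty lies in the curvature of $B$. For a polyhedron given by its inequalities, where there is no curvature term, the task is easy, by an argument of the kind used in [18]. Let $j$ be quadratic with $\|j''\|\le1$, let the initial gap be at most $1$, and let $\varepsilon,\delta\in(0,1]$.

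Take projected gradient steps until $\nabla j(x)+N_B(x)$ contains a vector of norm less than $\varepsilon/2$, where $N_B(x)$ is the normal cone. Then, as long as $j''$ has curvature below $-\delta$ along the smallest face containing $x$, follow such a direction, oriented so that $j$ decreases, to the boundary of that face. There are at most $n$ such moves, and the normal cone only grows.

If their total length is at most $\varepsilon/2$, we have reached an $(\varepsilon,\delta)$-point: choose $p-\nabla j(x)$ in the relative interior of $N_B(x)$. Otherwise $j$ has decreased by at least $\delta\varepsilon^2/(8n^2)$, and we start again. This takes $O(n^3/(\delta\varepsilon^2))$ steps in all.

Our hardness results concern general smooth convex sets. They leave open the case of special families, such as sets defined by linear matrix inequalities.
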